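# Necessary and Sufficient: Self-concordance and the Minimax Regret of Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandits and episodic reinforcement learning with observations from an arbitrary exponential family, of any dimension, whose natural parameter is linear in an unknown vector in $\mathbb R^d$. For returns in $[0,1]$, optimism has regret $\tilde O(d\sqrt T+\rho d^2)$ over $T$ episodes, where $\rho$ is an explicit constant of the family. For every family, both terms are unimprovable when the horizon is long and $d\gtrsim\log^3T$. In the same range of $d$ we determine the minimax regret of bandits. On the full parameter space of a regular family, $\rho$ equals the squared Nesterov–Nemirovskii self-concordance constant up to logarithms. This gives a dichotomy: either the family is self-concordant and $\sqrt T$ regret is attainable, or regret is linear already for $d=3$. We also remove the polynomial dependence on the curvature constant $\kappa$ from all terms of the regret of generalized linear bandits with a log-concave base distribution.

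## 1 Introduction

Exponential families are a standard model for rewards and transitions that depend nonlinearly on features. Regret bounds for them typically involve a self-concordance constant and the inverse $\kappa$ of the smallest variance in the model. We identify the property of the family on which the regret really depends. There are three contributions.

1. We prove a second-order regret bound for every exponential family, in bandits and in reinforcement learning. The horizon enters only through logarithms. So does the family, except for one constant $\rho$ in the additive term. We prove matching lower bounds family by family (Theorems 3 and 4).
2. We show that self-concordance in the sense of Nesterov and Nemirovskii is necessary and sufficient for a regular family to be uniformly learnable. No rate between $\sqrt T$ and $T$ occurs (Theorems 2 and 5).
3. For generalized linear bandits (GLBs) with unbounded rewards, we replace $\kappa$ by the squared skewness, which is at most 4 for a log-concave base distribution (Theorem 6).

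The results cover Gaussian dynamics with unknown covariance, softmax transitions on any number of states, and families with no density or lattice structure. To our knowledge, no characterization of regret across all exponential families was known.

Two notions of self-concordance are in use. The original one [NN94] compares a third derivative with the $3/2$ power of the second. The variant of [Bac10] compares it with the second derivative itself, and [OB21] contrast the two in M-estimation. Liu, Ayoub, Sentenac, Tan and Szepesvári [Liu+24] proved that the variant holds in every single-parameter family with subexponential tails. They deduced a second-order bound for GLBs and asked about more general exponential families. Their paper is our starting point. The variant holds on every compact parameter set, and we find that it is the original notion that separates easy families from hard ones.

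GLBs were introduced by [Fil+10]. For logistic rewards, [Fau+20, AFC21] moved $\kappa$ to an additive term and found the optimal leading term. Later bounds for general GLBs retain $\kappa$ in the additive term [Liu+24, LYJ24, Zha+25, Bak+25]. Logistic bandits with unrestricted parameters are known to be hard [DMV19], and [Raj+24] study burn-in costs on the Euclidean ball. In reinforcement learning, bounds for exponential-family transitions depend polynomially on the horizon and on lower bounds for covariances or transition probabilities [CGM21, OBM23, Li+24]. The horizon-free bound of [Wan+25] has an eluder dimension in its leading term, and such dimensions can be exponentially large in generalized linear models [Bak+25].

Section 2 fixes notation. Section 3 defines $\rho$ and relates it to self-concordance. Section 4 states the regret bounds. Complete proofs are in the appendix.

## 2 Preliminaries

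### 2.1 Notation

The letters $c,C$ denote positive universal constants, and $\lesssim,\gtrsim,\asymp$ hide such constants. We write $a\wedge b$ and $a\vee b$ for the minimum and maximum. The squared Hellinger distance is $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. It satisfies $h^2/2\le \mathrm{TV}\le h$ and $h^2\le\mathrm{KL}$.

If $Z,Z'$ are i.i.d. with median $m$, then $|\mathbb EZ-m|\le\sqrt{\operatorname{Var}Z}$. The weak symmetrization inequality $\mathbb P(|Z-m|>z)\le2\,\mathbb P(|Z-Z'|>z)$ gives
$$\mathbb E[1\wedge(Z-m)^2]\le2\,\mathbb E[1\wedge(Z-Z')^2].\tag{1}$$

### 2.2 Exponential families

Let $Q$ be a distribution on $\mathbb R^k$ that is not concentrated on a hyperplane. Define
$$\psi(u)=\log\int e^{\langle u,y\rangle}Q(dy),\qquad \mathcal U_Q=\{\psi<\infty\},\qquad Q_u(dy)=e^{\langle u,y\rangle-\psi(u)}Q(dy).$$
The family is *regular* if $\mathcal U_Q$ is open. We fix a convex set $\mathcal U$, with more than one point, in the interior of $\mathcal U_Q$.

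The variance of $\langle v,Y\rangle$ under $Q_u$ is $\|v\|_u^2=v^\top\nabla^2\psi(u)v$, and its third central moment is $\nabla^3\psi(u)[v,v,v]$. By Taylor's theorem,
$$\mathrm{KL}(Q_u\,\|\,Q_{u+v})\le\tfrac12\max_{0\le s\le1}\|v\|_{u+sv}^2.\tag{2}$$
When $k=1$ we write $\mu=\psi'$ for the mean function. The constants used in earlier work are $K=\sup_{\mathcal U}|\ddot\mu|/\dot\mu$ and $\kappa=\sup_{\mathcal U}1/\dot\mu$.

## 3 Self-concordance of exponential families

**Definition 1 (Self-concordance).** The self-concordance constant on $\mathcal U$ is the largest skewness of a linear statistic,
$$M=\sup_{u\in\mathcal U,\ v\ne0}\frac{|\nabla^3\psi(u)[v,v,v]|}{\|v\|_u^3}.$$
The family is *self-concordant* on $\mathcal U$ if $M<\infty$.

For $k=1$ we have $M^2\le K^2\kappa$, and the gap can be arbitrarily large.

**Example 1 (Log-concave bases).** For the standard exponential distribution on $\mathcal U=[1-b,1-\varepsilon]$, we have $K=2/\varepsilon$ and $\kappa=b^2$, while $M=2$. More generally, every centered log-concave real random variable satisfies $|\mathbb EZ^3|\le2(\mathbb EZ^2)^{3/2}$ [BE15]. Tilting and taking marginals preserve log-concavity. Hence $M\le2$ for every log-concave $Q$, in every dimension.

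The regret is governed by a related constant.

**Definition 2 (Extrapolation ratio).** For $Y,Y'$ drawn independently from $Q_u$, let
$$I(u,u')=\mathbb E\big[1\wedge\langle u'-u,\,Y-Y'\rangle^2\big],\qquad \rho=\sup_{u\ne u'\in\mathcal U}\frac{h^2(Q_u,Q_{u'})}{I(u,u')}.$$

The quantity $I$ is a truncated Fisher information. Being built from a quadratic form, it transfers between actions through the linear structure. The ratio $\rho$ is large when $Q_{u'}$ puts substantial mass on outcomes that $Q_u$ almost never produces. One comparison between $I$ and $h^2$ always holds.

**Lemma 1.** For all $u,u'\in\mathcal U$,
$$\tfrac1{26}\,I(u,u')\le h^2(Q_u,Q_{u'})\le\|dQ_{u'}/dQ_u\|_\infty\, I(u,u').$$
In particular, $\rho\ge1/26$.

A uniform comparison in the other direction is equivalent to self-concordance.

**Theorem 2.**

(a) For $u,u'\in\mathcal U$ we have $I(u,u')\gtrsim\|u'-u\|_u^2\wedge(1+M)^{-2}$. Moreover, $\rho\lesssim(1+M)^2$.

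(b) If the family is regular and $\mathcal U=\mathcal U_Q$, then $\rho\gtrsim M^2/\log^2(e+M)$. In particular, $\rho=\infty$ if $M=\infty$.

**Example 2 (Discrete families).** For the Bernoulli and Poisson families on $[-b,b]$ with $b\ge1$, we have $\rho\asymp e^b$. The upper bound is Theorem 2(a), and the pair $(-b,0)$ gives the lower bound. For softmax distributions with logits in $[-b,b]$, Lemma 1 gives $\rho\le e^{4b}$, whatever the number of outcomes.

## 4 Bandits and reinforcement learning

### 4.1 Model

The learner knows $Q$ and a compact set $\Theta\subset\mathbb R^d$ containing the unknown $\theta_\star$. An episode has $H$ steps. At step $j$ the learner takes an action $a_j$ and observes
$$Y_j\sim Q_{\Phi_j\theta_\star},\qquad \Phi_j=\Phi(a_1,Y_1,\dots,a_j)\in\mathbb R^{k\times d}.$$
The episode ends with a return $r(a_1,Y_1,\dots,a_H,Y_H)\in[0,1]$. A *task* consists of the action sets, the feature map $\Phi$ and the function $r$. Our only requirement on the features is that $\Phi\theta\in\mathcal U$ for all $\theta\in\Theta$.

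Bandits are the case $H=1$. Markov decision processes arise when $Y_j$ is the next state.

In each round $t=1,\dots,T$, a task is revealed, possibly depending on the past. The learner then runs a policy $\pi_t$ for one episode. With $V_t^\pi(\theta)$ the expected return of $\pi$ under $\theta$,
$$\mathrm{Regret}(T)=\sum_{t=1}^T\Big(\max_\pi V_t^\pi(\theta_\star)-V_t^{\pi_t}(\theta_\star)\Big).$$
We assume that maxima are attained and can be selected measurably.

Except in Section 4.4, $\mathcal U$ is compact. For a confidence level $\delta\in(0,1]$, set
$$L=1\vee\max_{\mathcal U}\|\nabla^2\psi\|,\qquad S=1\vee d\max_{\mathcal U}\|u\|,\qquad\Lambda=\log(4dHLST/\delta).$$

### 4.2 The optimistic algorithm and its regret

We use optimistic maximum likelihood [Liu+23, LYJ24]. It needs no knowledge of $\rho$, $M$, $K$ or $\kappa$.

> **Algorithm 1.** In round $t$:
> 1. Let $\ell_t(\theta)$ be the log-likelihood of the first $t-1$ episodes.
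> 2. Set $\mathcal C_t=\{\theta\in\Theta:\ell_t(\theta)\ge\max_\Theta\ell_t-8d\Lambda\}$.
> 3. Choose $(\pi_t,\theta_t)$ to maximize $V_t^\pi(\theta)$ over deterministic policies $\pi$ and $\theta\in\mathcal C_t$, and run $\pi_t$.

**Theorem 3 (Regret upper bound).** Let $\sigma_t^2$ be the variance of the return of $\pi_t$ under $\theta_\star$. For every exponential family, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Regret}(T)\lesssim d\Lambda\sqrt{\sum_{t=1}^T\sigma_t^2}+\rho\,d^2\Lambda^2 .$$

For a log-concave base, the additive term is $O(d^2\Lambda^2)$. For softmax transitions, Example 2 bounds $\rho$ independently of the number of states.

**Proof sketch.** *Step 1: Summing the truncated information.* Truncation prevents a direct use of the elliptical potential lemma. However, a parameter in $\mathcal C_t$ has only $O(d\Lambda)$ truncated terms in expectation, and a random thinning of the past removes all of them with probability $1/2$. Applying the determinant argument to the thinned sequence bounds the total truncated information by $O(d^2\Lambda^2)$, in every family.

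*Step 2: Splitting the model error.* Between $Q_u$ and $Q_{u'}$ we place a distribution that is within $I$ of the first in KL divergence and within $5\rho I$ of the second in total variation. The first discrepancy costs $\sigma\sqrt I$ in value and the second costs $\rho I$. This keeps $\rho$ out of the square root.

### 4.3 The minimax regret

Let $\mathcal R_H(d,T)$ be the minimax expected regret, maximized over all sets $\Theta\subset\mathbb R^d$ and all tasks of horizon $H$, with the same task in every round. Define
$$\Psi(d,T)=\sup_{u\ne u'\in\mathcal U}\mathrm{TV}(Q_u,Q_{u'})\Big(T\wedge\frac{d^2}{I(u,u')}\Big).$$

**Theorem 4 (Minimax regret).** Let $Q$ be arbitrary, $\mathcal U$ compact, $\delta=1/T$ and $d\ge C\log^3(eT)$.

(a) For bandits,
$$c\Lambda^{-6}\,\Psi(d,T)-1\le\mathcal R_1(d,T)\le C\Lambda^2\,\Psi(d,T)+1.$$

(b) There is an $H_0$, depending only on $Q$ and $\mathcal U$, such that for all $H\ge H_0$,
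$$c\Lambda^{-6}\le\frac{\mathcal R_H(d,T)}{T\wedge(d\sqrt T+\rho d^2)}\le C\Lambda^2.$$

Algorithm 1 attains both upper bounds.

In (b), the hard task becomes Markovian once the first action and a running sum are appended to the state. The long horizon serves only to amplify small distances. In the Bernoulli and Poisson cases of Example 2, part (a) already gives a burn-in of order $\rho d^2$, up to logarithms.

### 4.4 A dichotomy

We now allow the whole natural parameter space. To state a bound that involves no scale parameter, we take $\Theta$ finite.

**Theorem 5 (Self-concordance is necessary and sufficient).** Let the family be regular and $\mathcal U=\mathcal U_Q$.

(a) If $M<\infty$, then for all $d,H,T$ and all finite $\Theta\subset\mathbb R^d$, some algorithm satisfies
$$\mathbb E\,\mathrm{Regret}(T)\lesssim(1+M)\sqrt{dT\log|\Theta|\log(eT)}.$$

(b) If $M=\infty$, then for every $T$ there is a bandit with $d=3$, $2T$ arms and $|\Theta|=2T$ on which every algorithm has worst-case expected regret at least $T/11$.

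### 4.5 Generalized linear bandits

We return to the setting of [Liu+24]. Here $k=H=1$, an arm $x$ yields $Y\sim Q_{x^\top\theta_\star}$, and the reward is $Y$ itself, which may be unbounded. Algorithm 1 then maximizes $x^\top\theta$.

Let $u_t^\star$ be the natural parameter of the best arm in round $t$, and let $\Delta$ be the largest suboptimality gap. Let $M_\star\le M$ be the self-concordance constant on the smallest interval containing $x^\top\theta_\star$ for all offered arms.

**Theorem 6 (GLBs).** With probability at least $1-\delta$,
$$\mathrm{Regret}(T)\lesssim d\Lambda\sqrt{\sum_{t=1}^T\dot\mu(u_t^\star)}+(1+M_\star)^2\,\Delta\, d^2\Lambda^2 .$$

The leading term in [Liu+24] carries polynomial factors in $K$ and the parameter range, and these are absent here. For a log-concave base, neither $K$ nor $\kappa$ appears at all.

For exponential rewards and a fixed arm set, $\Delta\le\mu(u^\star)=\sqrt{\dot\mu(u^\star)}$. Combining the theorem with the trivial bound $T\Delta$ gives
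$$\mathrm{Regret}(T)\lesssim d\Lambda\sqrt{\dot\mu(u^\star)T}\qquad\text{for every }T,$$
with no additive term.

## 5 Conclusions and Future Work

Up to logarithms, the long-horizon regret of an exponential family is determined by one number. On the full parameter space of a regular family, that number is finite exactly when the family is self-concordant. A single optimistic algorithm is nearly minimax optimal for all families.

Several questions remain. Our lower bounds take the worst case over bounded rewards, so we do not claim that Theorem 6 is tight for the particular reward $Y$. Theorem 4 does not cover $d\ll\log^3T$. Finally, our results are statistical: we make no claim that the algorithms can be implemented efficiently.

## A Proofs for Section 3

### A.1 Proof of Lemma 1

Let $R,R'$ be the values of $dQ_{u'}/dQ_u$ at $Y,Y'$, so that $I=\mathbb E[1\wedge\log^2(R/R')]$. Since $|\sqrt R-1|\ge(1-e^{-1/2})(1\wedge|\log R|)$,
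$$I\le4\,\mathbb E[1\wedge\log^2R]\le26h^2.$$
For the second inequality,
$$h^2=2(1-\mathbb E\sqrt R)\le2\operatorname{Var}\sqrt R=\mathbb E(\sqrt R-\sqrt{R'})^2,$$
and $(\sqrt R-\sqrt{R'})^2\le(R\vee R')(1\wedge\log^2(R/R'))$. ∎

### A.2 Proof of Theorem 2(a)

Assume $M<\infty$ and $v=u'-u\ne0$. Let $a=\|v\|_u\wedge(1+M)^{-1}$. Under $Q_u$, let $X$ be $(a/\|v\|_u)\langle v,Y\rangle$ minus a median, and let $\chi(s)=\log\mathbb Ee^{sX}$ for $s\in[0,1]$. These tilts lie on the segment from $u$ to $u'$.

We have $\chi''(0)=a^2$, and the derivative of $(\chi'')^{-1/2}$ is at most $M/2\le1/(2a)$ in absolute value. Therefore
$$\tfrac49a^2\le\chi''(s)\le4a^2\qquad(0\le s\le1).\tag{3}$$
As $|\chi'(0)|\le a\le1$, it follows that $|\chi'|\le5a$ and $|\chi|\le5$. Hence $\mathbb E[X^2e^{sX}]=e^{\chi}(\chi''+\chi'^2)\asymp a^2$ on $[0,1]$.

By Cauchy–Schwarz and the bound $(1\vee x^2)e^{x/2}\lesssim1+e^x$,
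$$a^4\lesssim\big(\mathbb E[X^2e^{X/4}]\big)^2\le\mathbb E[1\wedge X^2]\;\mathbb E[X^2(1\vee X^2)e^{X/2}]\lesssim a^2\,\mathbb E[1\wedge X^2].$$
With (1), this gives $I(u,u')\gtrsim a^2$.

If $a=\|v\|_u$, then (2) and (3) give $h^2\le2a^2$. Otherwise $h^2\le2=2(1+M)^2a^2$. In both cases $h^2\lesssim(1+M)^2I$. ∎

### A.3 Proof of Theorem 2(b)

We will use the following observation several times. Suppose $X$ has median zero under $P_0$, $\mathbb Ee^X=4$, and $dP_1=e^XdP_0/4$. Then $P_1(X\le0)\le P_0(X\le0)/4$, so
$$P_1(X>0)-P_0(X>0)\ge\tfrac38.\tag{4}$$

**Lemma 7.** Let the family be regular, $\|v\|_u=1$ and $m=\nabla^3\psi(u)[v,v,v]\ge4$. Under $Q_u$, let $X$ be $\langle v,Y\rangle$ minus a median. Then $\mathbb Ee^{sX}=4$ for some $0<s\lesssim(\log m)/m$.

*Proof.* Let $Z=X-\mathbb EX$, so $|Z-X|\le1$. Since $\mathbb EZ^3>\mathbb EZ^2$, we have $\mathbb P(Z>1)>0$, and thus $\mathbb P(X>0)>0$.

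The function $s\mapsto\mathbb Ee^{sX}$ is continuous on the open interval where it is finite. It diverges at the right end: by Fatou's lemma if that end is finite, and because $\mathbb P(X>0)>0$ otherwise. So it equals 4 at some $s>0$.

On $\{Z>m/2\}$ we have $X\ge Z/2$, and hence
$$Z^3\lesssim s^{-3}e^{sZ/4}\le s^{-3}e^{-sm/8}e^{sX}.$$
The complement contributes at most $m/2$ to $\mathbb EZ^3$. Therefore $m\lesssim s^{-3}e^{-sm/8}$, that is, $(sm)^3e^{sm/8}\lesssim m^2$. This gives $sm\lesssim\log m$. ∎

For the pair $(u,u+sv)$ of Lemma 7, we have $I\le2s^2$, and $h\ge\mathrm{TV}\ge3/8$ by (4). Thus $\rho\gtrsim m^2/\log^2m$. If $M>4$, let $m$ approach $M$, changing the sign of $v$ when needed. If $M\le4$, use $\rho\ge1/26$. ∎

## B Two lemmas on truncated quadratic forms

The first lemma extends the elliptical potential lemma [APS11], using random thinning in the spirit of [CS89].

**Lemma 8.** Let $A_1,\dots,A_T$ be independent random positive semidefinite $d\times d$ matrices with $\mathbb E\operatorname{tr}A_t\le g$. Put $f_t(w)=\mathbb E[1\wedge w^\top A_tw]$. Let $w_1,\dots,w_T$ be deterministic, with $\|w_t\|\le b$ and $\sum_{s<t}f_s(w_t)\le\gamma$, where $\gamma\ge1$. Then
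$$\sum_{t=1}^Tf_t(w_t)\le10\gamma d\log(1+b^2gT).$$

*Proof.* Let $\xi_t$ be independent Bernoulli variables with mean $1/(2\gamma)$, independent of the matrices. Put $G_t=b^{-2}\mathrm{Id}+\sum_{s\le t}\xi_sA_s$.

Fix $t$ with $w_t\neq0$. By Markov's inequality, $\sum_{s<t}\xi_s(1\wedge w_t^\top A_sw_t)<1$ with probability at least $1/2$. On this event no retained term is truncated, so $w_t^\top G_{t-1}w_t\le2$ and
$$\frac{\det G_t}{\det G_{t-1}}\ge\frac{w_t^\top G_tw_t}{w_t^\top G_{t-1}w_t}\ge1+\frac{\xi_t}2\,(1\wedge w_t^\top A_tw_t).$$
The event is independent of $(\xi_t,A_t)$, and the determinant ratio is always at least one. Since $\log(1+x/2)\ge0.4x$ on $[0,1]$,
$$\mathbb E\log\frac{\det G_t}{\det G_{t-1}}\ge\frac{f_t(w_t)}{10\gamma}.$$
This also holds if $w_t=0$. Sum over $t$, and note that $\mathbb E\log(\det G_T/\det G_0)\le d\log(1+b^2gT)$ by Jensen's inequality. ∎

The second lemma extends the decoupling inequality of [RV16, Zha22]. Its exchangeability step is as in [Coh+15].

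**Lemma 9.** Let $w\in\mathbb R^d$ and $A\succeq0$ be jointly distributed, and let $A'$ be a copy of $A$ independent of both. Put $f(w)=\mathbb E[1\wedge w^\top Aw\mid w]$ and $e(w)=\mathbb E[1\wedge w^\top A'w\mid w]$. For $T\ge1$,
$$\big(\mathbb E\sqrt{f(w)}\big)^2\le(1+8d\log T)\big(\mathbb Ee(w)+1/T\big).$$

*Proof.* Fix $x>0$ and let $G$ be the sum of $n=\lfloor1/(2x)\rfloor$ fresh independent copies of $A$. Let $\tau=\operatorname{tr}(A(A+G)^+)$, where $+$ denotes the pseudoinverse. By exchangeability, $\mathbb E\tau\le d/(n+1)\le2dx$.

Given $(w,A)$ with $e(w)\le x$, Markov's inequality shows that $w^\top Gw<1$ with probability at least $1/2$. On that event, if $w^\top Aw>0$,
$$1\wedge w^\top Aw\le\frac{2\,w^\top Aw}{w^\top(A+G)w}\le2\tau.$$
Hence $\mathbb E[f\,\mathbb I\{e\le x\}]\le8dx$. Using also $f\le1$,
$$\mathbb E\frac{f}{e\vee T^{-1}}=\int_{1/T}^\infty\mathbb E[f\,\mathbb I\{e\le x\}]\frac{dx}{x^2}\le8d\log T+1.$$
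The claim follows by Cauchy–Schwarz. ∎

## C Regret upper bounds

### C.1 One episode

Fix a task, a policy and $\theta\in\Theta$. Let $P$ and $P'$ be the laws of the trajectory under $\theta_\star$ and $\theta$. Define
$$I_j=I(\Phi_j\theta_\star,\Phi_j\theta),\qquad\Sigma_j=I_1+\dots+I_j,\qquad J=\mathbb E_P[1\wedge\Sigma_H].$$
Note that $\Sigma_j$ is determined before $Y_j$ is drawn.

**Lemma 10.**

(a) $J\le260\,h^2(P,P')$.

(b) $|\mathbb E_{P'}r-\mathbb E_Pr|\le2\sqrt{J\operatorname{Var}_Pr}+(20\rho+5)J$.

(c) There is a random matrix $A\succeq0$, whose law does not depend on $\theta$, such that $J/2\le\mathbb E[1\wedge w^\top Aw]\le J$ for $w=\theta-\theta_\star$.

*Proof.* Write $p_j=Q_{\Phi_j\theta_\star}$, $p_j'=Q_{\Phi_j\theta}$ and $h_j=h(p_j,p_j')$.

(a) This is a standard Hellinger-process argument [JS03]. Let $R=dP'/dP$, $h=h(P,P')$ and $B=-\sum_j\log(1-h_j^2/2)$. Successive conditioning gives $\mathbb E_P[\sqrt R\,e^B]=1$. Hence
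$$\mathbb E_P[\sqrt R\,B]\le1-\mathbb E_P\sqrt R=h^2/2.$$
It follows that
$$\mathbb E_P[1\wedge B]\le2\,\mathbb E_P[\sqrt R\,B]+P(\sqrt R<1/2)\le5h^2.$$
Finally, $\Sigma_H\le52B$ by Lemma 1.

(b) *One step.* Condition on the history before $Y_j$, and take expectations under $p_j$. Let $R_j=dp_j'/dp_j$, and let $\tau$ be $R_j-1$ clipped to $[-\frac14,\frac14]$. Define the distribution
$$\tilde p_j=(1+\tau-\mathbb E\tau)\,p_j.$$
As a function of $\log R_j$, $\tau$ is $\frac54$-Lipschitz with range of length $\frac12$. Thus $\operatorname{Var}\tau=\frac12\mathbb E(\tau-\tau')^2\le I_j$, where $\tau'$ is an independent copy. Since $-\log(1+x)\le-x+x^2$ for $x\ge-\frac12$,
$$\mathrm{KL}(p_j\,\|\,\tilde p_j)\le I_j.\tag{5}$$
With $z=|\sqrt{R_j}-1|$, we have $|R_j-1|\le z^2+2z\le5z^2+\frac14$, so $|R_j-1-\tau|\le5z^2$. As $\mathbb E\tau=-\mathbb E(R_j-1-\tau)$,
$$\mathrm{TV}(\tilde p_j,p_j')\le\mathbb E|R_j-1-\tau|\le5h_j^2\le5\rho I_j.\tag{6}$$

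*The trajectory.* Let $\tilde P$ be the law obtained by drawing $Y_j$ from $\tilde p_j$ when $\Sigma_j\le1$, and from $p_j$ otherwise. The chain rule and (5) give $h^2(P,\tilde P)\le\mathrm{KL}(P\|\tilde P)\le J$.

Put $\zeta=\sqrt{d\tilde P/dP}-1$, so that $\mathbb E_P\zeta^2\le J$. Then
$$|\mathbb E_{\tilde P}r-\mathbb E_Pr|=\big|\mathbb E_P[(r-\mathbb E_Pr)(2\zeta+\zeta^2)]\big|\le2\sqrt{J\operatorname{Var}_Pr}+J.$$
Also, $(1+\zeta)^2\le2+2\zeta^2$ gives $\mathbb E_{\tilde P}[1\wedge\Sigma_H]\le4J$.

Couple $\tilde P$ and $P'$ maximally at each step until they disagree. By (6),
$$\mathrm{TV}(\tilde P,P')\le5\rho\,\mathbb E_{\tilde P}\sum_jI_j\,\mathbb I\{\Sigma_j\le1\}+\tilde P(\Sigma_H>1)\le4(5\rho+1)J.$$
Since $r\in[0,1]$, adding the two bounds proves (b).

(c) Draw a trajectory from $P$. Given it, draw $Y_j',Y_j''\sim p_j$, all independently. Let $z_j=\Phi_j^\top(Y_j'-Y_j'')$ and $A=\sum_jz_jz_j^\top$.

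Conditionally on the trajectory, the variables $\eta_j=1\wedge\langle z_j,w\rangle^2$ are independent with means $I_j$, and
$$1-\prod_j(1-\eta_j)\le1\wedge\sum_j\eta_j=1\wedge w^\top Aw.$$
So the conditional mean of $1\wedge w^\top Aw$ is at least $1-e^{-\Sigma_H}\ge\frac12(1\wedge\Sigma_H)$. By Jensen's inequality, it is at most $1\wedge\Sigma_H$. ∎

### C.2 The confidence sets

Let $J_t(\theta)$ and $h_t(\theta)$ denote $J$ and $h(P,P')$ for the task and policy of round $t$.

**Lemma 11.** With probability at least $1-\delta$, we have $\theta_\star\in\mathcal C_t$ for all $t\le T$, and $\sum_tJ_t(\theta_t)\lesssim d^2\Lambda^2$.

*Proof.* *Normalization.* The algorithm is invariant under linear reparametrization. Restrict to the span of $\Theta$ and choose a basis in $\Theta$ of maximal volume. In this basis, points of $\Theta$ have coordinates in $[-1,1]$, and the columns of each $\Phi$ lie in $\mathcal U$. After rescaling, we may assume $\|\Phi\|\le1$ and $\|\theta\|\le S$.

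*Concentration.* On the convex hull of $\Theta$,
$$\|\nabla\ell_t\|\le2SLHT+\sum\|\Phi^\top(Y-\nabla\psi(\Phi\theta_\star))\|,$$
where the sum runs over all $HT$ observations. Each summand has mean at most $\sqrt{dL}$. By Markov's inequality, with probability at least $1-\delta/2$, every $\ell_t$ is $e^\Lambda$-Lipschitz.

Take an $e^{-\Lambda}$-net of $\Theta$ of size at most $(3Se^\Lambda)^d\le e^{2d\Lambda}$. For fixed $\theta$,
$$\exp\Big(\tfrac12\big(\ell_t(\theta)-\ell_t(\theta_\star)\big)+\tfrac12\sum_{s<t}h_s^2(\theta)\Big)$$
is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-\delta/2$, all net points and all $t$ satisfy
$$\ell_t(\theta)-\ell_t(\theta_\star)+\sum_{s<t}h_s^2(\theta)\le6d\Lambda.$$
If $\theta^\circ$ is the net point nearest to $\theta$, then (2) and the chain rule give $h_s^2(\theta)\le2h_s^2(\theta^\circ)+HLe^{-2\Lambda}$. So on both events, for all $\theta\in\Theta$ and $t\le T$,
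$$\ell_t(\theta)-\ell_t(\theta_\star)+\tfrac12\sum_{s<t}h_s^2(\theta)\le6d\Lambda+2\le8d\Lambda.$$
Thus $\theta_\star\in\mathcal C_t$, and $\sum_{s<t}h_s^2(\theta_t)\le32d\Lambda$.

*Summation.* Fix a history in this event. By Lemma 10(a), $\sum_{s<t}J_s(\theta_t)\lesssim d\Lambda$. Apply Lemma 8 to $w_t=\theta_t-\theta_\star$ and to independent auxiliary matrices $A_t$ with the laws from Lemma 10(c). We may take $b=2S$, $g=2dLH$ and $\gamma=Cd\Lambda$, which gives the claim. ∎

### C.3 Proofs of Theorems 3 and 6, and the upper bounds in Theorem 4

Work on the event of Lemma 11 and write $J_t=J_t(\theta_t)$.

**Theorem 3.** By optimism and Lemma 10(b), the regret in round $t$ is at most
$$V_t^{\pi_t}(\theta_t)-V_t^{\pi_t}(\theta_\star)\le2\sigma_t\sqrt{J_t}+(20\rho+5)J_t.$$
Sum over $t$, using Cauchy–Schwarz and $\rho\ge1/26$. ∎

**Upper bounds in Theorem 4.** With $\delta=1/T$, the failure event contributes at most 1 to the expected regret. Part (b) follows from Theorem 3 and the trivial bound $T$.

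For (a), let $u,u'$ be the parameters of the played arm under $\theta_\star,\theta_t$, so that $J_t=I(u,u')$. The regret of the round is at most $\mathrm{TV}(Q_u,Q_{u'})\le\Psi(d,T)\,(1/T+J_t/d^2)$. Sum over $t$. ∎

**Theorem 6.** Lemma 11 makes no use of the reward. Let $x_t$ be the played arm and $u_t=x_t^\top\theta_\star$. Optimism gives $u_t\le u_t^\star\le x_t^\top\theta_t$, so $I(u_t,u_t^\star)\le J_t$.

Put $a_t=(u_t^\star-u_t)\sqrt{\dot\mu(u_t)}$. Theorem 2(a), applied on $[u_t,u_t^\star]$, gives $J_t\gtrsim a_t^2\wedge(1+M_\star)^{-2}$.

If $a_t\le(1+M_\star)^{-1}$, then (3) gives
$$\mu(u_t^\star)-\mu(u_t)\le4a_t\sqrt{\dot\mu(u_t)}\le6a_t\sqrt{\dot\mu(u_t^\star)}\lesssim\sqrt{\dot\mu(u_t^\star)J_t}.$$
Otherwise the regret of the round is at most $\Delta\lesssim(1+M_\star)^2\Delta J_t$. Sum as before. ∎

### C.4 Proof of Theorem 5(a)

Assume $|\Theta|\ge2$. We use optimistic posterior sampling and its usual potential argument [Zha22, AZ22]. Let $V_t(\theta)=\max_\pi V_t^\pi(\theta)$ and $0<\lambda\le1$. In round $t$, draw a parameter from
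$$\nu_t(\theta)\propto\exp\Big(\tfrac12\ell_t(\theta)+\lambda\sum_{s<t}V_s(\theta)\Big),$$
and run its optimal policy $\pi_\theta$.

Condition on the past and the current task, and let $\theta,\theta'$ be independent draws from $\nu_t$. Define $b_t=\mathbb E[V_t(\theta)]-V_t(\theta_\star)$. Let $\varepsilon_t$ be the expected squared Hellinger distance between the trajectory laws of $\pi_{\theta'}$ under $\theta$ and under $\theta_\star$.

The potential $W_t=1/\nu_t(\theta_\star)$ satisfies $W_1=|\Theta|$ and $W_{T+1}\ge1$. A square-root likelihood ratio has mean $1-h^2/2$, so the conditional mean of $W_{t+1}/W_t$ is at most $1+\lambda b_t+\lambda^2-\varepsilon_t/6$. Using $\log x\le x-1$,
$$\mathbb E\sum_t\Big(\frac{\varepsilon_t}{6\lambda}-b_t\Big)\le\frac{\log|\Theta|}\lambda+\lambda T.\tag{7}$$

The conditional regret of round $t$ is $-b_t+\mathbb E[V_t^{\pi_\theta}(\theta)-V_t^{\pi_\theta}(\theta_\star)]$. The difference inside the expectation is at most 1, so Lemma 10(b) bounds it by $C\sqrt{\rho J}$.

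Apply Lemma 9 to $w=\theta-\theta_\star$ and the matrix $A$ of the policy $\pi_\theta$. By Lemma 10(a) and (c), $J\le2f(w)$ and $\mathbb Ee(w)\le260\varepsilon_t$. With $D=C\rho d\log(eT)\ge1$, the conditional regret is therefore at most
$$-b_t+\sqrt{D(\varepsilon_t+1/T)}\le-b_t+\frac{\varepsilon_t+1/T}{6\lambda}+\frac32\lambda D.$$
Together with (7), this gives $\mathbb E\,\mathrm{Regret}(T)\lesssim\lambda^{-1}\log|\Theta|+\lambda DT$.

Choose $\lambda=\sqrt{\log|\Theta|/(DT)}$. If this exceeds 1, the trivial bound $T$ suffices. Theorem 2(a) completes the proof. ∎

## D Regret lower bounds

A *segment* is given by $u,u+v\in\mathcal U$ and an integer $1\le n\le H$. Put $P_s=Q_{u+sv}^{\otimes n}$ for $s\in[0,1]$. Let $Z$ be $\sum_{j\le n}\langle v,Y_j\rangle$ minus a median under $P_0$, so that $dP_s\propto e^{sZ}dP_0$. Expectations involving $Z$ are under $P_0$. We have
$$\mathbb E[1\wedge Z^2]\le2n\,I(u,u+v).\tag{8}$$
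To see this, apply (1) and note that independent symmetric variables $W_j$ satisfy
$$\mathbb E\Big[1\wedge\Big(\sum_jW_j\Big)^2\Big]\le\sum_j\mathbb P(|W_j|>1)+\mathbb E\Big(\sum_jW_j\mathbb I\{|W_j|\le1\}\Big)^2=\sum_j\mathbb E[1\wedge W_j^2].$$

### D.1 A hard task along a segment

**Lemma 12.** Let $q=\lceil8\log(eT)\rceil$ and $d\ge5q^3$. If a segment satisfies $\mathbb Ee^Z\le4$ and $\mathbb E[1\wedge Z^2]\le\iota$, then
$$\mathcal R_H(d,T)\gtrsim\mathrm{TV}(P_1,P_{1/2})\Big(T\wedge\frac{d^2}{q^5\iota}\Big).$$

*Proof.* Since $d^2\ge q^5$, we may assume $1/T\le\iota\le1$.

*The task.* Let $m=\lfloor d/q\rfloor\ge5q^2$. Parameters and arms are words in $\{1,\dots,q\}^m$, and parameters are one-hot encoded in $\mathbb R^{mq}\subseteq\mathbb R^d$. Let $\alpha(x,\theta)$ be the fraction of positions where $x$ and $\theta$ agree.

The first action selects an arm $x$, and later actions have no effect. The first $n$ observations have law $P_s$ with
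$$s=1/q+(1-1/q)\,\alpha(x,\theta).$$
Any remaining observations have law $Q_u$. All natural parameters are linear in $\theta$, because the coordinates of $\theta$ sum to $m$.

The return is the indicator of $\{dP_1/dP_{1/2}>1\}$. This is an upper level set of $Z$, so its probability is nondecreasing in $s$. The arm $x=\theta$ has $s=1$. Call an arm *far* if $\alpha\le2/q$. Far arms have $s\in[1/q,3/q]\subset[0,1/2]$, so their gap is at least $\mathrm{TV}(P_1,P_{1/2})$.

*Far arms carry little information.* Let $s\in[1/q,3/q]$. For $z\le1$ we have $z^2e^{sz}\le2q^2(1\wedge z^2)$, and for $z>1$ we have $z^2e^{sz}\le q^2e^{4z/q}$. By Hölder's inequality,
$$\mathbb E[e^{4Z/q}\mathbb I\{Z>1\}]\le4^{4/q}\iota^{1-4/q}\le4\iota.$$
Since $\mathbb Ee^{sZ}\ge1/2$,
$$\operatorname{Var}_{P_s}Z\le2\,\mathbb E[Z^2e^{sZ}]\le12q^2\iota.\tag{9}$$

*The learner keeps playing far arms.* Consider the censored environment in which $\alpha$ is replaced by $\alpha\wedge(2/q)$. Let $\theta$ be uniform, and let $\mathcal D$ be the transcript of $N\le T$ rounds.

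Changing one letter of $\theta$ changes $s$ by at most $1/m$. By (2) and (9), the two transcript laws have KL divergence at most $6Nq^2\iota/m^2$. The letters are independent, so the mutual information satisfies
$$\mathrm{MI}(\theta;\mathcal D)\le\sum_{i=1}^m\mathrm{MI}(\theta_i;\mathcal D\mid\theta_{-i})\le6Nq^2\iota/m.$$

Let $E$ be the event that one of these $N$ arms is not far. If $\theta$ and $\mathcal D$ were independent, the Chernoff bound would give $E$ probability at most $Te^{-m/(3q)}\le e^{-m/(6q)}$. By data processing,
$$\mathbb P(E)\le\frac{\mathrm{MI}(\theta;\mathcal D)+\log2}{m/(6q)}\le\frac{36Nq^3\iota}{m^2}+\frac14.$$
Take $N=T\wedge\lfloor m^2/(144q^3\iota)\rfloor$, which is at least 1. Then $\mathbb P(E)\le1/2$.

The true and censored environments coincide while far arms are played, so $E$ has the same probability in both. The expected regret is therefore at least $\frac N2\mathrm{TV}(P_1,P_{1/2})$. ∎

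### D.2 The lower bounds in Theorem 4

We first remove the moment condition from Lemma 12. Consider any segment with $\tau=\mathrm{TV}(P_0,P_1)\ge1/(64T)$. We claim that
$$\mathcal R_H(d,T)\gtrsim\Lambda^{-6}\,\tau\Big(T\wedge\frac{d^2}{n\,I(u,u+v)}\Big).\tag{10}$$

Let $s$ be the largest number in $(0,1]$ with $\mathbb Ee^{sZ}\le4$. Either $s=1$, or (4) applies to $sZ$. In both cases $\mathrm{TV}(P_0,P_s)\ge3\tau/8$.

By (2) and Pinsker's inequality, $\mathrm{TV}(P_0,P_{s2^{-j}})\le2^{-j}S\sqrt{HL}$. This is at most $\tau/8$ for some $j\lesssim\Lambda$. The triangle inequality then gives some $s'=s2^{-i}$, $i<j$, with $\mathrm{TV}(P_{s'},P_{s'/2})\gtrsim\tau/\Lambda$.

By convexity, $\mathbb Ee^{s'Z}\le4$. Apply Lemma 12 and (8) to the segment from $u$ to $u+s'v$. This proves (10).

**Part (a).** Apply (10) with $n=1$. Pairs with $\tau<1/(64T)$ contribute less than 1 to the supremum defining $\Psi$. ∎

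**Part (b), the term $\rho d^2$.** Compactness gives $M<\infty$, so $\rho<\infty$. Choose a pair with $h^2/I\ge\rho/2$, and let $n=\lceil1/h^2\rceil\le3/h^2$. Then
$$\tau\ge1-(1-h^2/2)^n\ge1-e^{-1/2},\qquad nI\le6/\rho.$$
For $H\ge n$, (10) gives $\mathcal R_H\gtrsim\Lambda^{-6}(T\wedge\rho d^2)$.

**Part (b), the term $d\sqrt T$.** Fix distinct $u,u+v\in\mathcal U$. Under $Q_u^{\otimes n}$, let $X$ be $\sum_j\langle v,Y_j\rangle$ standardized to mean zero and variance one. By the central limit theorem and continuity of $\nabla^2\psi$, we can fix $n$ so large that
$$\sqrt n\,\|v\|_u\ge1,\qquad\mathbb E|X|\ge\tfrac12,\qquad\log\mathbb Ee^{\varepsilon X}\le\varepsilon^2\quad(0\le\varepsilon\le1).$$
Take $\varepsilon=\frac18(1\wedge d/\sqrt T)$ and the segment from $u$ to $u+\varepsilon v/(\sqrt n\|v\|_u)$. It has $nI\le2\varepsilon^2$ and
$$\tau\ge\mathbb E\big(e^{\varepsilon X-\varepsilon^2}-1\big)_+\ge\varepsilon\,\mathbb EX_+-\varepsilon^2\ge\varepsilon/8.$$
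For $H\ge n$, (10) gives $\mathcal R_H\gtrsim\Lambda^{-6}(T\wedge d\sqrt T)$.

Neither choice of $n$ depends on $d$ or $T$. Taking $H_0$ to be the larger of the two proves (b). ∎

### D.3 Proof of Theorem 5(b)

The instance hides one good arm among many uninformative ones, as in [DMV19] for the logistic model.

Since $M=\infty$, Lemma 7 provides, for every $\iota\in(0,1)$, a segment with $n=1$, $\mathbb Ee^Z=4$ and $\mathbb EZ^2\le\iota$. For $i=1,\dots,2T$, let
$$\theta_i=\big(1,\cos(\pi i/T),\sin(\pi i/T)\big).$$
Under $\theta_j$, arm $i$ produces an observation from $P_s$ with $s=\langle\theta_i,\theta_j\rangle/2\in[0,1]$. The natural parameter is linear in $\theta_j$, because the first coordinate of $\theta_j$ is 1. We have $s=1$ if $i=j$. Otherwise $s\le1-\zeta$, where $\zeta=\sin^2(\pi/(2T))>0$.

For $s\le1-\zeta$, splitting at $Z=1$ and applying Hölder's inequality gives
$$\mathrm{TV}(P_s,P_0)\le\mathbb E|e^{sZ}-1|\le2\sqrt\iota+4\iota^\zeta.$$
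Choose $\iota$ so that this is at most $1/(8T)$. Let the reward be $\mathbb I\{Z>0\}$. By (4), every arm $i\ne j$ has gap at least $1/4$ under $\theta_j$.

Run the learner in the environment where every arm has law $P_0$. It plays at most $T$ of the $2T$ arms, so some arm $j$ is never played with probability at least $1/2$. Couple this run with the run under $\theta_j$. The probability that the two separate before arm $j$ is played is at most $T/(8T)=1/8$.

Under $\theta_j$, arm $j$ is therefore never played with probability at least $3/8$. The expected regret is at least $3T/32\ge T/11$. ∎
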